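# Complexity of Deterministic Newton-type Methods for Almost Linear Equations and Linear Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Starting from the Newton-multisplitting methods of Zhang, Li and Li [1], this paper asks how many Newton equations must be solved for an almost linear system $Ax+\phi(x)=b$. Here $\phi$ is a known diagonal monotone mapping, and $A$ is a symmetric matrix of order $n$ with spectrum in $[1,\kappa]$, $\kappa\ge4$. We admit every deterministic method that uses $A$ only through products and exact solutions of shifted linear systems. The worst-case number of steps needed to halve the error is, up to absolute constants,
$$\min\{n,\ \sqrt n\,\log(1+\sqrt{\kappa/n})\}.$$
In the corresponding model for linear programs with $n$ variables and a feasible set of dimension $d$, reducing the duality gap of a central point by a factor $\varepsilon\le1/4$ takes order $\min\{d,\,n-d,\,\sqrt n\log(1/\varepsilon)\}$ steps. Thus the classical interior-point bound is optimal in this model until it becomes cheaper to read the data. We also show that in sufficiently high dimension no method of the class has a better worst-case rate than the Peaceman–Rachford splitting.

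**Keywords:** Almost linear equations, Newton method, Interior-point method, Linear complementarity problem, Lower complexity bound

## 1 Introduction

We study the almost linear system
$$b\in Ax+\phi(x),\qquad x\in R^n. \tag{1}$$
The matrix $A$ belongs to the set $\mathcal A(n,\kappa)$ of symmetric matrices with spectrum in $[1,\kappa]$. The mapping $\phi$ is the subdifferential of $\psi(x)=\sum_l\psi_l(x_l)$, where each $\psi_l$ is closed, proper and convex. There is a unique solution $x^*$, namely the minimizer of $J+\psi$, where $J(x)=\frac12x^TAx-b^Tx$.

The system (1) covers all continuous nondecreasing diagonal mappings. It also covers the linear complementarity problem
$$x\ge0,\qquad Ax-b\ge0,\qquad x^T(Ax-b)=0. \tag{2}$$
For differentiable $\phi$, the Newton equation at $x^k$ is
$$(A+\phi'(x^k))\,x=\phi'(x^k)x^k-\phi(x^k)+b. \tag{3}$$

In 1985, O'Leary and White [2] introduced multisplittings for solving linear systems in parallel. In [1], Zhang, Li and Li applied a multi-parameter multisplitting to Newton equations, proved local convergence for $H$-matrix Jacobians, and tested the method on an almost linear system. Such work lowers the cost of one Newton equation. The other factor in the total cost is the number of these equations. We determine this number under positive definiteness, the other standard hypothesis of splitting theory.

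Many upper bounds are known. In 1979, Lions and Mercier [3] analyzed the Peaceman–Rachford splitting for monotone mappings; for (2) it becomes the modulus method [4]. In 1988, Renegar [5] obtained the bound $O(\sqrt n\log(1/\varepsilon))$ for linear programming. Kojima, Mizuno and Yoshise [6] and Nesterov and Nemirovskii [7] extended it to complementarity and convex problems. In 2014, Lee and Sidford [8] replaced $n$ by the rank, up to logarithms, using randomly estimated weights. Faster algorithms exist for Laplacians [9] and for symmetric $M$-matrices [10]. In 2026, Ma, Végh and Vladu [11] improved the dependence on the handicap for sufficient matrices.

The lower bounds known to us are of three kinds.

- Some concern particular algorithms. Todd and Ye [12] proved a bound of order $n^{1/3}$ for certain long-step methods. Deza, Nematollahi and Terlaky [13] obtained $\sqrt n$, up to logarithms, for methods that follow the central path. See also [14] for general barriers and [15] for active set methods.
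- Some allow arbitrary algorithms but only matrix-vector products, as in Nemirovsky [16] and Shamir [17]. Their hard problems are linear, so one Newton step solves them.
- Some allow Newton steps but hide the nonlinearity [18, 19]. In (1) the nonlinearity is known completely.

This paper treats all deterministic methods that access the matrix only through Newton-type systems, as defined in Section 2. The results are as follows.

1. For $\kappa\ge4$, halving the error in (1) takes order $\min\{n,\sqrt n\log(1+\sqrt{\kappa/n})\}$ steps in the worst case (Theorem 3.5). The lower bound already holds for (2) with matrices having two eigenvalues. It also holds for the nonlinearity tested in [1] (Corollary 4.1).
2. If $n$ is at least a constant times $(k+\sqrt\kappa)^4$, then $k$ steps cannot essentially improve on $k$ Peaceman–Rachford iterations (Theorem 3.6).
3. For linear programs started on the central path, the complexity is of order $\min\{d,n-d,\sqrt n\log(1/\varepsilon)\}$ (Theorem 4.2).

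To our knowledge, the interior-point bound had not been shown optimal for a class of methods with unrestricted trajectories. Building the data in response to the algorithm is the classical technique of [16]. The new ingredient is that every answer can be given large entries of both signs. Nonnegative vectors then survive in the unexplored subspaces, and their size grows only by a factor $1+O(n^{-1/2})$ per step.

Throughout, $\|\cdot\|$ is the Euclidean norm, $e_l$ is a coordinate vector, $\mathbf 1$ is the vector of ones, and $P_W$ is the orthogonal projector onto $W$. Inequalities and $|\cdot|$ act componentwise. The letter $C$ and the constants in $O(\cdot)$ and $\asymp$ are absolute. The following known lemmas are used only for upper bounds.

**Lemma 1.1.** [20] Let $g$ be convex with $M$-Lipschitz gradient, let $\chi$ be closed, proper and convex, and let $\bar x$ minimize $g+\chi$. From any $x^0$, using $O(K)$ gradients of $g$ and proximal steps for $\chi$, one can compute a point at which $g+\chi$ has a subgradient of norm at most $CM\|x^0-\bar x\|/K^2$.

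In particular, if $g+\chi$ is $\mu$-strongly convex with $\mu\le M$, then $O(\sqrt{M/\mu})$ gradients halve the distance to $\bar x$.

**Lemma 1.2.** [7] There is an absolute constant $\vartheta$ such that every closed convex subset of $R^2$ that has nonempty interior and contains no line has a self-concordant barrier with parameter $\vartheta$. Parameters add under direct products. A barrier $\mathcal B$ with parameter $\nu$ satisfies
$$\nabla\mathcal B(z)^T\nabla^2\mathcal B(z)^{-1}\nabla\mathcal B(z)\le\nu,\qquad \nabla\mathcal B(z)^T(z'-z)\le\nu$$
for interior points $z$ and all points $z'$ of the set.

**Lemma 1.3.** [7, 21] Let $F$ be self-concordant with positive definite Hessian. Suppose its Newton decrement $(\nabla F^T(\nabla^2F)^{-1}\nabla F)^{1/2}$ at $z$ is at most $1/4$. Then the minimizer of $F$ is within distance $1/3$ of $z$ in the norm given by $\nabla^2F(z)$, and one Newton step gives a point with decrement at most $1/9$.

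## 2 Newton-type Methods and Weighted Projections

**Algorithm 1.** (General Newton-type Method)

Given $n$, $\kappa$, $b$ and $\phi$, repeat (I) and (II) $k$ times.

(I) Choose a symmetric positive semidefinite matrix $\Theta$ and a vector $v$.

(II) Receive $z$ and $Az$, where
$$z+\Theta(A-I)z=v. \tag{4}$$

Then output a vector $x$. Every choice, including the output, is an arbitrary deterministic function of the given data and the earlier answers.

The system (4) is uniquely solvable, since a product of two positive semidefinite matrices has nonnegative eigenvalues. We call (I)–(II) one *step*. If $M$ is symmetric and $I+M$ is positive definite, then $(A+M)z=c$ is the step with $\Theta=(I+M)^{-1}$ and $v=\Theta c$. Table 1 lists special cases.

**Table 1.** Steps covered by Algorithm 1

| $\Theta$ | Method |
|---|---|
| $(I+\phi'(x^k))^{-1}$ | Newton equation (3) |
| $\mathrm{diag}(x_l/(x_l+s_l))$, with $x,s>0$ | Interior-point step for (2) |
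| Diagonal with entries $0$ and $1$ | Active set or semismooth Newton step |
| $(1+\omega)^{-1}I$, with $\omega>0$ | Peaceman–Rachford or modulus step |
| $0$ | Gradient or Krylov step |

**Remark 2.1.** All other computation is free. Line searches, correctors, continuation and optimization over the span of earlier directions are therefore allowed, and the shift need not be diagonal. Random choices are not allowed, and neither is direct access to the entries of $A$. A Newton-multisplitting method is covered when its inner iteration is run to convergence. A single sweep, which uses the triangular parts of $A$, is not a step of the form (4).

For a subspace $W$, a symmetric positive definite matrix $D$ and a vector $v$, define the *weighted projection*
$$\Pi_W(D,v)=\arg\min_{z\in W}\,(z-v)^TD(z-v).$$
It is the unique $z\in W$ with $D(v-z)\in W^\perp$.

**Lemma 2.1.** For $A_W=P_W+\kappa P_{W^\perp}$, the answer to a step can be computed from one weighted projection onto $W$.

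**Proof.** Put $D=(I+(\kappa-1)\Theta)^{-1}$, $q=\Pi_W(D,v)$ and $r=D(v-q)\in W^\perp$. For $z=q+r$ we have $A_Wz=q+\kappa r$ and $z+\Theta(A_W-I)z=q+D^{-1}r=v$. ∎

**Lemma 2.2.** Let $Z$ be a subspace and let $\pi:Z\to R^m$ be linear and onto. For each $(D,v)$ there are $(D',v')$ and a map $\Psi:R^m\to Z$ such that
$$\Pi_{\pi^{-1}(W')}(D,v)=\Psi(\Pi_{W'}(D',v'))\quad\text{for all subspaces }W'\subset R^m.$$

**Proof.** Let $\Psi(y)$ minimize $(z-v)^TD(z-v)$ over $\{z\in Z:\pi z=y\}$. The minimum value is a strictly convex quadratic function of $y$. Hence it equals $(y-v')^TD'(y-v')$ plus a constant, with $D'$ positive definite. Now minimize over $y\in W'$. ∎

## 3 Complexity Analysis

We first show how to answer one request for a projection.

**Lemma 3.1.** Let $D$ be symmetric positive definite, let $v$ be a vector, and let $\mathcal I$ be a set of $1600$ indices. There are orthogonal vectors $q,r$ and four distinct indices $i^+,i^-,j^+,j^-\in\mathcal I$ such that
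$$\|q\|^2+\|r\|^2=16,\qquad \pm q_{i^\pm}\ge\tfrac12,\qquad \pm r_{j^\pm}\ge\tfrac12, \tag{5}$$
and $\Pi_W(D,v)$ is the same for all subspaces $W$ with $q\in W$ and $r\in W^\perp$.

**Proof.** We may assume $v\ne0$, since for $v=0$ the last assertion holds for any $q,r$. For $\lambda>0$ put
$$S=(\lambda I+D)^{-1}(\lambda I-D).$$
This matrix is symmetric and $\|S\|<1$. It tends to $-I$ as $\lambda\to0$ and to $I$ as $\lambda\to\infty$. The 800th largest of the numbers $S_{ll}$, $l\in\mathcal I$, depends continuously on $\lambda$, so it vanishes for some $\lambda$. Fix this $\lambda$. Then $\mathcal I$ splits into two sets of $800$ indices, with $S_{ll}\ge0$ on the first and $S_{ll}\le0$ on the second.

Let $h$ be the unit vector in the direction of $(\lambda I+D)^{-1}Dv$. We choose distinct $i^+,i^-$ from the first set and $j^+,j^-$ from the second, one at a time, so that
$$|h_l|\le\tfrac1{14},\qquad |S_{ll'}|\le\tfrac1{14}$$
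for all chosen $l\ne l'$. A vector of norm at most $1$ has at most $195$ entries of modulus greater than $1/14$. Applying this to $h$ and to the columns of $S$ already chosen, we see that at most $4\cdot195+1<800$ indices are excluded at each choice.

Put $u=e_{i^+}-e_{i^-}-e_{j^+}+e_{j^-}$. Since $\|Su\|<\|u\|=2$, there is $t\in(0,4]$ such that $w=Su+th$ has norm $2$. Define
$$q=w+u,\qquad r=w-u.$$
Then $q^Tr=0$ and $\|q\|^2+\|r\|^2=16$. For each chosen index $l$,
$$|w_l-S_{ll}u_l|\le\tfrac3{14}+\tfrac4{14}=\tfrac12 .$$
Hence $u_lq_l\ge\frac12+S_{ll}\ge\frac12$ for $l=i^\pm$, and $-u_lr_l\ge\frac12-S_{ll}\ge\frac12$ for $l=j^\pm$. This proves (5).

Finally,
$$Dq+\lambda r=(\lambda I+D)w-(\lambda I-D)u=t(\lambda I+D)h=\theta Dv$$
for some $\theta>0$. Thus $D(v-q/\theta)=\lambda r/\theta$. So $\Pi_W(D,v)=q/\theta$ whenever $q\in W$ and $r\in W^\perp$. ∎

The next theorem is the main tool. Part (a) says that the method cannot tell $Q$ from $Z$. Part (b) makes these subspaces behave very differently with respect to the nonnegative orthant.

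**Theorem 3.2.** Let $n\ge6400$ and $0\le k\le n/8$, and put
$$G_k=2\sqrt n\,\big(\exp(32k/\sqrt n)-1\big).$$
Suppose a deterministic rule asks adaptively for $k$ weighted projections onto an unknown subspace $W\subset R^n$. Then there are subspaces $Q\subset Z$, of dimensions $2k$ and $n-2k$, with the following properties.

(a) The rule receives the same answers for all $W$ with $Q\subset W\subset Z$.

(b) For each $\sigma=\pm1$, each of $Z$ and $Q^\perp$ contains a vector $\sigma e_1+f$, where $f\ge0$, $f_1=0$, $\|f\|^2\le G_k$, and $f$ has at most $2k$ nonzero entries.

**Proof.** By induction on $t\le k$ we construct the following objects.

- Subspaces $Q\subset Z$ of dimensions $2t$ and $n-2t$, such that the first $t$ answers are the same for all $W$ between them.
- A partition of the indices into sets $U,X,Y$, with $1\in U$ and $|X|=|Y|=2t$.
- Numbers $p_l\ge0$, $l\in U$, with $\sum_{l\in U}p_l^2\le G_t$.
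- For $l\in U$ and $\sigma=\pm1$, vectors $f_l^\sigma\ge0$ supported in $X$ and $g_l^\sigma\ge0$ supported in $Y$, of norm at most $p_l$, such that
$$\xi_l^\sigma:=\sigma e_l+f_l^\sigma\in Z,\qquad \eta_l^\sigma:=\sigma e_l+g_l^\sigma\in Q^\perp .$$

For $t=0$ take $Q=\{0\}$ and $Z=R^n$, with $X,Y$ empty and all $p_l,f_l^\sigma,g_l^\sigma$ equal to zero. The case $t=k$, $l=1$ gives the theorem. Suppose the objects are given for some $t<k$.

*Step 1: coordinates on $Z/Q$.* Define $\pi:Z\to R^U$ by $(\pi z)_l=(\eta_l^+)^Tz$. Since $U,X,Y$ are disjoint, $\pi\xi_l^\sigma=\sigma e_l$. So $\pi$ is onto. It vanishes on $Q$, and by counting dimensions its kernel is $Q$. Hence $Z$ is spanned by $Q$ and the vectors $\xi_l^+$. Checking on these vectors, we obtain
$$\pi\xi_l^\sigma=\sigma e_l,\qquad (\eta_l^\sigma)^Tz=\sigma(\pi z)_l\quad(z\in Z). \tag{6}$$

*Step 2: the next answer.* The next request $(D,v)$ is determined by the first $t$ answers. Lemma 2.2 turns it into a request $(D',v')$ on $R^U$.

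Let $\mathcal I$ consist of $1600$ indices of $U\setminus\{1\}$ with the smallest values $p_l$, and let $\bar p$ be the largest of these values. Since $|U|\ge n/2$, at least $|U|-1600\ge n/4$ indices have $p_l\ge\bar p$. Therefore
$$\bar p\le2\sqrt{G_t/n}. \tag{7}$$

Apply Lemma 3.1 to $D'$, $v'$ and $\mathcal I$. In $R^U$ put
$$q'=r_{j^+}e_{j^-}-r_{j^-}e_{j^+},\qquad r'=q_{i^+}e_{i^-}-q_{i^-}e_{i^+},$$
$$Q'=\mathrm{span}\{q,q'\},\qquad Z'=\{r,r'\}^\perp .$$
By (5), both pairs are linearly independent. Each of $q,q'$ is orthogonal to each of $r,r'$, so $Q'\subset Z'$.

The new subspaces are $\pi^{-1}(Q')$ and $\pi^{-1}(Z')$. They lie between $Q$ and $Z$ and have the required dimensions. By Lemmas 2.2 and 3.1, answer number $t+1$ is the same for all $W$ between them. Move $j^\pm$ from $U$ to $X$, and move $i^\pm$ from $U$ to $Y$.

*Step 3: the new vectors.* Let $l$ remain in $U$ and let $\sigma=\pm1$. Since $r_{j^+}$ and $r_{j^-}$ have opposite signs, (5) gives $j\in\{j^+,j^-\}$ and $0\le\alpha\le2|r_l|$ with $\sigma r_l+\alpha r_j=0$. Then $\sigma e_l+\alpha e_j\in Z'$. Likewise there are $i\in\{i^+,i^-\}$ and $0\le\beta\le2|q_l|$ with $\sigma e_l+\beta e_i\perp Q'$. By (6),
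$$\xi_l^\sigma+\alpha\xi_j^+\in\pi^{-1}(Z'),\qquad \eta_l^\sigma+\beta\eta_i^+\perp\pi^{-1}(Q').$$
So we replace $f_l^\sigma$ by $f_l^\sigma+\alpha f_j^++\alpha e_j$, and $g_l^\sigma$ by $g_l^\sigma+\beta g_i^++\beta e_i$. These vectors are nonnegative and have the required supports.

Put $\tau_l=2(q_l^2+r_l^2)^{1/2}$, so that $\sum\tau_l^2\le64$. The squared norms of the new vectors are at most $(p_l+\tau_l\bar p)^2+\tau_l^2$, which we take as the new $p_l^2$. By the triangle inequality and (7), the new sum of squares is at most
$$(\sqrt{G_t}+8\bar p)^2+64\le\Big(1+\frac{16}{\sqrt n}\Big)^2G_t+64\le\exp\Big(\frac{32}{\sqrt n}\Big)G_t+64\le G_{t+1}.$$
The last inequality holds because $2\sqrt n(\exp(32/\sqrt n)-1)\ge64$. ∎

**Theorem 3.3.** Let $n\ge6400$, $\kappa\ge64$ and
$$k\le\min\Big\{\frac n8,\ \frac{\sqrt n}{32}\log\Big(1+\frac1{16}\sqrt{\frac\kappa n}\Big)\Big\}. \tag{8}$$
For every Newton-type method with $k$ steps there are $A_0,A_1\in\mathcal A(n,\kappa)$, with all eigenvalues in $\{1,\kappa\}$, on which it receives identical answers, while the solutions of (2) with $b=e_1$ satisfy
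$$\|x^*(A_0)\|\le\tfrac14\|x^*(A_1)\|. \tag{9}$$
In particular, on one of these two problems its output satisfies $\|x-x^*\|>\frac12\|x^*\|$.

**Proof.** Run the method on the matrices $A_W$. By Lemma 2.1 this defines a rule as in Theorem 3.2. Take $A_0=A_Q$ and $A_1=A_Z$. The answers are identical by (a).

Put $\Gamma=1+G_k$. By (8), $\Gamma\le1+\sqrt\kappa/8\le\sqrt\kappa/4$. By (b) there are nonnegative vectors $\xi\in Z$ and $\eta\in Q^\perp$ with first entry $1$ and squared norm at most $\Gamma$.

For $y=x^*(A_1)$ we use $A_1\xi=\xi$ and get
$$0\le\xi^T(A_1y-e_1)=\xi^Ty-1 .$$
Thus $\|x^*(A_1)\|\ge\Gamma^{-1/2}$.

For $y=x^*(A_0)$ we use $A_0\eta=\kappa\eta$ and get
$$y^TA_0y=y_1\le\eta^Ty\le(\eta^TA_0^{-1}\eta)^{1/2}(y^TA_0y)^{1/2}.$$
Thus $\|x^*(A_0)\|^2\le y^TA_0y\le\Gamma/\kappa$.

The ratio of the two norms is at most $\Gamma/\sqrt\kappa\le1/4$, which is (9). An output with relative error at most $1/2$ on both problems would satisfy $\frac12\|x^*(A_1)\|\le\|x\|\le\frac32\|x^*(A_0)\|$. This contradicts (9). ∎

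The usual interior-point estimate contains $\log(n\kappa)$ and does not match (8) when $\kappa$ is close to $n$. We remove this gap by using accelerated gradient steps to enter the central path late.

**Theorem 3.4.** Let $0<\varepsilon\le1/2$. For every $b$ and $\phi$ as in (1), there is a Newton-type method with diagonal matrices $\Theta$ that achieves $\|x-x^*\|\le\varepsilon\|x^*\|$ for all $A\in\mathcal A(n,\kappa)$. Its number of steps is
$$O\big(\sqrt\kappa\log(1/\varepsilon)\big)\ \text{ if }\kappa\le n,\qquad O\Big(\sqrt n\log\frac{2\kappa}{n\varepsilon}\Big)\ \text{ if }\kappa>n.$$

**Proof.** A gradient of $J$ costs one step. So the first bound follows by repeated use of Lemma 1.1.

Let $\kappa>n$ and $\tau_0=\kappa/n$. If the domain of some $\psi_l$ is a single point, we delete that variable. Updating $b$ costs one product in all, and a step for the remaining principal submatrix is a step for $A$ with $\Theta$ and $v$ padded by zeros. Below, $n$ is used only as an upper bound for the dimension.

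*Step 1: the size of $x^*$.* Let $\bar x$ minimize $J+\psi+\frac{\tau_0}2\|x\|^2$. Strong monotonicity of $\partial(J+\psi)$ gives
$$\|\bar x-x^*\|^2\le-\tau_0\,\bar x^T(\bar x-x^*).$$
Hence $\|\bar x\|\le\|x^*\|\le2\tau_0\|\bar x\|$. By Lemma 1.1, $O(\sqrt n)$ steps give $\tilde x$ with $\|\tilde x-\bar x\|\le\frac12\|\bar x\|$. The number $\Delta=4\tau_0\|\tilde x\|$ then satisfies $\|x^*\|\le\Delta\le6\tau_0\|x^*\|$.

If $\Delta=0$, output $0$. Otherwise we rescale the variables by $\Delta$, which leaves $A$ unchanged, and assume
$$1/(6\tau_0)\le\|x^*\|\le1. \tag{10}$$

*Step 2: the path.* Write $z=(x,t)\in R^n\times R^n$. Each planar set $\{|x_l|\le2,\ t_l\ge\psi_l(x_l)\}$ satisfies the hypotheses of Lemma 1.2. Let $\mathcal B$ be the sum of their barriers; it has parameter $\vartheta n$. On the product of these sets, $H(z)=J(x)+\mathbf 1^Tt$ is minimized at $z^*=(x^*,(\psi_l(x_l^*))_l)$.

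For $\tau>0$ define the self-concordant function
$$F_\tau(z)=\frac n\tau H(z)+\frac n2\|x\|^2+\mathcal B(z).$$
By Lemma 1.2, $\mathcal B$ decreases at most logarithmically along rays. So $F_\tau$ has bounded level sets and a minimizer $z(\tau)=(x(\tau),t(\tau))$.

Optimality of $z^*$ and $A\succeq I$ give $\nabla H(z)^T(z-z^*)\ge\|x-x^*\|^2$. Multiplying $\nabla F_\tau(z(\tau))=0$ by $z(\tau)-z^*$ and using Lemma 1.2, we obtain
$$\tau^{-1}\|x(\tau)-x^*\|^2\le\vartheta+\|x(\tau)\|-\|x(\tau)\|^2 .$$
Thus $\|x(\tau)\|\le C$ and $\|x(\tau)-x^*\|\le C\sqrt\tau$. Moreover,
$$\nabla^2F_\tau\succeq(n+n/\tau)\,\mathrm{diag}(I,0)+\nabla^2\mathcal B. \tag{11}$$
By Lemma 1.3, every $z$ at which the decrement of $F_\tau$ is at most $1/4$ therefore satisfies
$$\|x\|\le C,\qquad\|x-x^*\|\le C\sqrt\tau. \tag{12}$$

After $t$ is eliminated, a Newton equation for $F_\tau$ has matrix $(n/\tau)A$ plus a positive diagonal matrix. Together with the gradient, it costs two steps of Algorithm 1.

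*Step 3: entering the path.* The function $x\mapsto\min_tF_{\tau_0}(x,t)$ is the sum of a known closed convex function and $(n/\tau_0)J$. The latter has an $n^2$-Lipschitz gradient, and the minimizer of the sum has norm at most $C$. By Lemma 1.1 with $x^0=0$, $O(\sqrt n)$ steps give a point $x$ with a subgradient $c$ of norm at most $Cn$. For the minimizing $t$ we have $\nabla F_{\tau_0}(x,t)=(c,0)$.

This point minimizes $F_{\tau_0}(z)-\theta c^Tx$ for $\theta=1$. By (11), changing $\theta$ by $\delta$ changes the decrement by at most $|\delta|\,\|c\|/\sqrt n\le C|\delta|\sqrt n$. So we can lower $\theta$ to $0$ in $O(\sqrt n)$ equal decreases, each followed by one Newton step, while the decrement stays at most $1/4$. By Lemma 1.3 we end with decrement at most $1/9$ for $F_{\tau_0}$.

*Step 4: following the path.* For $\tau'=\tau/(1+\delta)$ we have $\nabla^2F_{\tau'}\succeq\nabla^2F_\tau$ and
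$$\nabla F_{\tau'}=(1+\delta)\nabla F_\tau-\delta\big((nx,0)+\nabla\mathcal B\big).$$
If the decrement of $F_\tau$ is at most $1/9$, that of $F_{\tau'}$ is thus at most
$$(1+\delta)/9+\delta\big(\sqrt n\,\|x\|+\sqrt{\vartheta n}\big).$$
By (12) this is at most $1/4$ for $\delta=1/(C\sqrt n)$ with $C$ large. One Newton step restores the bound $1/9$.

By (10) and (12) it suffices to reach $\tau\le\varepsilon^2/(C\tau_0^2)$. This takes $O(\sqrt n\log(2\tau_0/\varepsilon))$ steps. ∎

Let $N(n,\kappa)$ be the least $k$ such that, for every $b$ and $\phi$ as in (1), some Newton-type method with $k$ steps achieves $\|x-x^*\|\le\frac12\|x^*\|$ for all $A\in\mathcal A(n,\kappa)$.

**Theorem 3.5.** For all $n\ge1$ and $\kappa\ge4$,
$$N(n,\kappa)\asymp\min\big\{n,\ \sqrt n\,\log(1+\sqrt{\kappa/n})\big\}.$$

**Proof.** The $n$ products $Ae_l$ determine $A$. Together with Theorem 3.4, this gives the upper bound.

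For $n\ge6400$ and $\kappa\ge64$, the lower bound follows from Theorem 3.3 and the inequality $\log(1+y/16)\ge\frac1{16}\log(1+y)$. In the remaining cases the right side is bounded, so it suffices to show $N\ge1$. For $\phi=0$ and $b=e_1$, no single output serves both $A=I$ and $A=\kappa I$. ∎

We now turn to the rate of convergence for fixed $\kappa>1$. Put
$$L=\sqrt\kappa,\qquad\rho=\frac{L-1}{L+1},\qquad B=(LI-A)(LI+A)^{-1},\qquad\zeta=(LI+A)x.$$
The map $A\mapsto B$ is a bijection from $\mathcal A(n,\kappa)$ onto the symmetric matrices with $\|B\|\le\rho$. The reflected resolvent $\mathcal R=2L(LI+\phi)^{-1}-I$ is nonexpansive, and (1) is equivalent to
$$\zeta=b+\mathcal R(b+B\zeta). \tag{13}$$
For (2) we have $\mathcal R(y)=|y|$.

Iterating (13) from $\zeta=0$ is the Peaceman–Rachford method [3, 4]. It uses one step per iteration, always with the same matrix, and it gives
$$\|(LI+A)(x^k-x^*)\|\le\rho^k\|(LI+A)x^*\|.$$
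In high dimension, adapting the shift does not improve this rate. The proof builds a chain of vectors, as in first-order lower bounds [21], and uses the Borsuk–Ulam theorem to stop each linear solve after one link.

**Theorem 3.6.** Let $\kappa>1$, $T=k+1+\lceil\sqrt\kappa\,\rceil$ and $n\ge600T^4$. For every Newton-type method with $k$ steps, applied to (2) with $b=e_1$, there is $A\in\mathcal A(n,\kappa)$ such that its output satisfies
$$\|(LI+A)(x-x^*)\|\ge\tfrac12\rho^{k+1}\|(LI+A)x^*\|.$$

**Proof.** Extend the method to $T$ steps. Step $k+1$ has $\Theta=0$ and $v$ equal to the output, and the later steps are arbitrary. In terms of $\zeta=(LI+A)z$, equation (4) reads
$$\zeta=SB\zeta+c,\qquad S=(I+(L-1)\Theta)^{-1}((L+1)\Theta-I), \tag{14}$$
where $c$ depends only on $\Theta$, $v$ and $L$. Here $\|S\|<1/\rho$, and the answer is determined by $\zeta$ and $B\zeta$. Put $\delta=1/(10T^2)$.

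*Step 1: the matrix.* We construct subspaces $\{0\}=V_0\subset\dots\subset V_T$ with $\dim V_t\le5t$, and unit vectors $u_1,\dots,u_T$. The vectors $p_0=e_1$ and $p_t=|u_t|$ will have disjoint supports and satisfy
$$\|P_{V_t}p_t\|^2\le\delta. \tag{15}$$
Let $\hat p_t$ be the unit vector in the direction of $p_t-P_{V_t}p_t$. The vectors $\hat p_t,u_{t+1}$ will be orthogonal and lie in $V_{t+1}\cap V_t^\perp$. Therefore
$$B_t=\rho\sum_{j<t}\big(u_{j+1}\hat p_j^T+\hat p_ju_{j+1}^T\big)$$
is symmetric with $\|B_t\|\le\rho$, and $B_{t'}$ agrees with $B_t$ on $V_t$ for $t'\ge t$.

Suppose stage $t<T$ has been reached. Run the method for $t$ steps on $B_t$, and let (14) be its next step. Put
$$K=(I-SB_t)^{-1},\qquad V'=V_t+\mathrm{span}\{p_t,\,Kc,\,KS\hat p_t\}.$$
Then $\dim V'\le5T-2$. At least $n/2$ indices lie outside the supports of $p_0,\dots,p_t$. Among them choose a set $\mathcal I$ of $6T$ indices with the smallest values $\|P_{V'}e_l\|^2$. Since these values sum to $\dim V'$ over all indices,
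$$\sum_{l\in\mathcal I}\|P_{V'}e_l\|^2\le60T^2/n\le\delta. \tag{16}$$

On the unit sphere of $R^{\mathcal I}$ consider the map
$$u\mapsto\big(P_{V'}u,\ \ |u|^Tu,\ \ |u|^T(I-P_{V'})KSu\big).$$
It is continuous and odd, and its target has dimension at most $5T$. By the Borsuk–Ulam theorem it has a zero $u_{t+1}$. Put $V_{t+1}=V'+\mathrm{span}\{u_{t+1},KSu_{t+1}\}$. The three equations give $u_{t+1}\perp V'$ and $P_{V_{t+1}}p_{t+1}=P_{V'}p_{t+1}$. So (16) implies (15) for $t+1$.

The solution of (14) for $B_{t+1}$ satisfies
$$\zeta=K\big(c+\rho(\hat p_t^T\zeta)Su_{t+1}+\rho(u_{t+1}^T\zeta)S\hat p_t\big)\in V_{t+1}.$$
Hence this answer is the same for all later matrices $B_{t'}$. Take $B=B_T$. For the corresponding $A$, the output satisfies $(LI+A)x\in V_{k+1}$.

*Step 2: the solution.* We look for $\zeta^*=\sum_{t=0}^Ta_tp_t$ with all $a_t>0$. Every $u_j$ is orthogonal to every $p_t$, so
$$B\zeta^*=\rho\sum_{t<T}(\hat p_t^T\zeta^*)u_{t+1}.$$
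Thus (13) holds if $a_0=2$ and
$$a_{t+1}=\rho\,\hat p_t^T\zeta^*=\rho\sum_j\gamma_{tj}a_j\quad(0\le t<T),\qquad\gamma_{tj}:=\hat p_t^Tp_j. \tag{17}$$
For $j<t$ we have $\gamma_{tj}=0$, since $p_j\in V_t$. By (15), $1-\delta\le\gamma_{tt}\le1$. For $j>t$,
$$|\gamma_{tj}|=|(P_{V_t}p_t)^TP_{V_j}p_j|/\gamma_{tt}\le2\delta.$$

Solve (17) backward from $a_T=1$, and put $c_t=a_t\rho^{-t}$. We claim that $c_t>0$ and $|\log(c_t/c_{t+1})|\le1/(2T)$. If this holds for all larger indices, then $a_j\le2a_{t+1}$ for $j>t$. So (17) gives
$$|\gamma_{tt}c_t/c_{t+1}-1|\le4\delta T.$$
Since $T\ge3$, this implies $c_t>0$ and $|\log(c_t/c_{t+1})|\le5\delta T=1/(2T)$, as claimed. Rescale so that $a_0=2$. Then $\zeta^*=(LI+A)x^*$ and $\max c_t\le\exp(1/2)\min c_t$.

*Step 3: the error.* The vectors $\hat p_t$ with $k+1\le t<T$ are orthonormal and orthogonal to $V_{k+1}$. By (17) and $\rho\le\exp(-2/L)$,
$$\frac{\|(LI+A)x-\zeta^*\|^2}{\|\zeta^*\|^2}\ge\frac{\sum_{t=k+1}^{T-1}(a_{t+1}/\rho)^2}{\sum_{t=0}^Ta_t^2}\ge\exp(-1)\,\rho^{2k+2}\big(1-\rho^{2\lceil L\rceil}\big)\ge\frac14\rho^{2k+2}.\qquad∎$$

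## 4 Applications

The lower bound of Theorem 3.3 does not depend on nonsmoothness. We apply it to the nonlinearity $\phi_l(t)=t\exp(lt)$ used in the experiments of [1]. This function is not monotone, but its derivative is at least $-\exp(-2)$. So for $A\in\mathcal A(n,\kappa)$ the system has a unique solution, and (3) is a step of Algorithm 1.

**Corollary 4.1.** Let $n,\kappa,k$ be as in Theorem 3.3. Let $\phi_l(t)=\exp(t)$ for all $l$, or $\phi_l(t)=t\exp(lt)$ for all $l$. For all sufficiently large $\beta$, depending on $n$ and $\kappa$, every Newton-type method with $k$ steps has relative error greater than $1/2$ on
$$Ax+\phi(x)=-\beta e_1 \tag{18}$$
for some $A\in\mathcal A(n,\kappa)$.

**Proof.** Let $x$ solve (18) and put $y=-x/\beta$. Then
$$Ay-e_1=\phi(-\beta y)/\beta .$$
Since $t\phi_l(t)\ge-1$, we have $\|x\|^2\le\beta\|x\|+n$. So $y$ is bounded, uniformly in $A$ and $\beta\ge1$.

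Take a sequence along which $\beta\to\infty$, $A\to\bar A$ and $y\to\bar y$.

- Since $\phi_l\ge-1$, we get $\bar A\bar y-e_1\ge0$.
- Since $\phi_l(t)/t\to\infty$ as $t\to\infty$, we get $\bar y\ge0$.
- Since $\phi_l$ is bounded on the negative axis, $\bar y_l>0$ implies $(\bar A\bar y-e_1)_l=0$.

Thus $\bar y$ is the solution $x^*(\bar A)$ of (2) with $b=e_1$. This solution is nonzero and depends continuously on the matrix. By compactness, for large $\beta$,
$$0.9\,\|x^*(A)\|\le\|y\|\le1.1\,\|x^*(A)\|\quad\text{for all }A\in\mathcal A(n,\kappa).$$

Now take the two matrices of Theorem 3.3 for the given method. By (9), the norms of the two solutions of (18) have ratio at most $1.1/3.6<1/3$. So one output cannot have relative error at most $1/2$ for both. ∎

The second application is linear programming. Consider a linear program in standard form with $n$ variables, together with a point on its central path. After a diagonal scaling, this point is $x=s=\mathbf 1$, and the primal and dual feasible sets are
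$$x\in\mathbf 1+W,\quad x\ge0,\qquad s\in\mathbf 1+W^\perp,\quad s\ge0. \tag{19}$$
Here $W$ is the null space of the constraint matrix. The duality gap is $x^Ts$, and it equals $n$ at the starting point.

The primal-dual Newton system is
$$s_l\Delta x_l+x_l\Delta s_l=c_l,\qquad\Delta x\in W,\quad\Delta s\in W^\perp .$$
It amounts to one weighted projection onto $W$, with $D=\mathrm{diag}(s_l/x_l)$ and $v_l=c_l/s_l$.

Let $N_{LP}(n,d,\varepsilon)$ be the least number of weighted projections with which a deterministic method, having no other access to $W$, finds a pair (19) with $x^Ts\le\varepsilon n$ for every $W$ of dimension $d$.

**Theorem 4.2.** For $1\le d<n$ and $0<\varepsilon\le1/4$,
$$N_{LP}(n,d,\varepsilon)\asymp\min\big\{d,\ n-d,\ \sqrt n\,\log(1/\varepsilon)\big\}.$$

**Proof.** *Upper bound.* Started at $x=s=\mathbf 1$, the short-step path-following method keeps (19) and multiplies the gap by $1-0.4/\sqrt n$ with each Newton system [22, Chapter 5]. This gives the third term.

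For the first term, keep a subspace $Q\subset W$, initially $\{0\}$. Solve (19) exactly with $Q$ in place of $W$, so that $x^Ts=0$, and ask for $P_W(s-\mathbf 1)$. If the answer is zero, the pair is optimal for $W$. Otherwise the answer is a nonzero vector of $W$ orthogonal to $Q$, and we add it to $Q$. At most $d$ projections are needed. Exchanging $W$ and $W^\perp$ gives $n-d$.

*Lower bound.* At least one projection is needed, because only $x=s=\mathbf 1$ is feasible for all $W$. Put $m=n-2$ and $K=k+2$. Since $\log(1+1/(2\sqrt\varepsilon))\ge\frac14\log(1/\varepsilon)$, it suffices to show that $k$ projections are not enough when
$$m\ge6400,\qquad K\le\frac m8,\qquad 2K+1\le\min\{d,n-d\},\qquad K\le\frac{\sqrt m}{32}\log\Big(1+\frac1{2\sqrt\varepsilon}\Big).$$
Extend the method by two requests, for $P_W(x-\mathbf 1)$ and $P_W(s-\mathbf 1)$, where $(x,s)$ is its output.

Put $a=\sqrt{2\varepsilon n}$ and $h=(n+a^2)/2-a$, and define
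$$x^0=ae_1+he_{n-1},\qquad s^0=ae_1+he_n,\qquad q=\mathbf 1-x^0,\qquad r=\mathbf 1-s^0 .$$
Then $q^Tr=0$, $q_n=r_{n-1}=1$ and $(x^0)^Ts^0=a^2$.

We regard $R^m$ as the first $m$ coordinates of $R^n$. Let $\pi:r^\perp\to R^m$ send $z$ to the first $m$ entries of $z-z_nq$. For $\xi,\eta\in R^m$ and $z\in r^\perp$,
$$\pi\big(\xi-(r^T\xi)e_{n-1}\big)=\xi,\qquad\big(\eta-(q^T\eta)e_n\big)^Tz=\eta^T\pi z. \tag{20}$$
In particular $\pi$ is onto, and its kernel is spanned by $q$.

Run the extended method on the subspaces $\pi^{-1}(W')$. By Lemma 2.2 this is a rule with $K$ requests in $R^m$. Theorem 3.2, applied in dimension $m$, gives $Q'\subset Z'$ and vectors $-e_1+f\in Z'$ and $-e_1+g\perp Q'$ as in part (b). Put $Q=\pi^{-1}(Q')$ and $Z=\pi^{-1}(Z')$. Their dimensions are $2K+1$ and $n-2K-1$, so there is a subspace $W$ of dimension $d$ between them.

Define
$$\hat x=af+\Big(\frac{n-a^2}2-a\mathbf 1^Tf\Big)e_{n-1},\qquad\hat s=ag+\Big(\frac{n-a^2}2-a\mathbf 1^Tg\Big)e_n .$$
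For $\xi=a(-e_1+f)$ and $\eta=a(-e_1+g)$ we have $\hat x-x^0=\xi-(r^T\xi)e_{n-1}$ and $\hat s-s^0=\eta-(q^T\eta)e_n$. So (20) gives
$$\hat x-x^0\in Z,\qquad\hat s-s^0\in Q^\perp .$$
Also $\hat x^Ts^0=\hat s^Tx^0=0$, because the supports are disjoint.

Next we check that $\hat x,\hat s\ge0$. With $\omega=32K/\sqrt m$, part (b) gives
$$(\mathbf 1^Tf)^2\le2K\|f\|^2\le\frac m8\,\omega(\exp\omega-1)\le\frac n8(\exp\omega-1)^2\le\frac n{32\varepsilon}.$$
Hence $a\mathbf 1^Tf\le n/4\le(n-a^2)/2$, and the same holds for $g$.

Suppose the output $(x,s)$ is feasible for $W$. Then the last two answers are $x-\mathbf 1$ and $0$. They are the same for $Q$ and for $Z$, so $x-\mathbf 1\in Q$ and $s-\mathbf 1\in Z^\perp$. Since $q\in Q$ and $r\in Z^\perp$, it follows that
$$x-x^0\in Q,\qquad s-s^0\in Z^\perp .$$
From $(x-x^0)^T(\hat s-s^0)=0$ we get $x^Ts^0=x^T\hat s+a^2\ge a^2$. In the same way, $s^Tx^0\ge a^2$. Finally, $(x-x^0)^T(s-s^0)=0$ gives
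$$x^Ts=x^Ts^0+s^Tx^0-a^2\ge a^2=2\varepsilon n .$$
So the method fails on $W$. ∎

**Remark 4.1.** For $d=\lfloor n/2\rfloor$ and $\exp(-\sqrt n)\le\varepsilon\le1/4$, Theorem 4.2 shows that short-step path following is optimal in this model, up to a constant factor. For $n\ge d^2$ it gives complexity of order $d$. So the order $\sqrt d$, which Lee and Sidford [8] reach up to logarithms with random estimates, cannot be reached by a deterministic method that uses only weighted projections.

## 5 Conclusions

For deterministic methods that see the data only through Newton-type systems, we have determined the worst-case number of such systems, up to absolute constants, for two tasks. The first is halving the error in an almost linear system with a symmetric positive definite matrix. The second is reducing the duality gap of a linear program from a central point. In high dimension, the Peaceman–Rachford factor is also the best possible worst-case rate.

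The lower bounds do not cover randomized methods or methods that read the entries of the matrix directly, and they are not bounds on running time. They also make no claim about the subclass of $H$-matrices. For (1) with $n$, $\kappa$ and the accuracy all arbitrary, we have not shown that Theorem 3.4 is sharp in every range. This question and the randomized complexity are left for further work.
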